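\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\numberwithin{equation}{section}
\def\X{{\bf X}}\def\Y{{\bf Y}}\def\Z{{\bf Z}}\def\R{{\bf R}}
\def\B{\mathbb{B}}\def\L{\mathscr{L}}
\def\ox{\bar x}\def\oy{\bar y}\def\oz{\bar z}
\def\la{\langle}\def\ra{\rangle}\def\sub{\partial}
\def\d{{\rm d}}\def\dist{{\rm dist}}\def\dom{{\rm dom}\,}
\def\ri{{\rm ri}\,}\def\prox{{\rm prox}}

\begin{document}
\begin{center}
{\Large\bf A Short Proof of Local Convergence of Augmented Lagrangian Methods for Composite Optimization Problems}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Hang and Sarabi proved that an inexact augmented Lagrangian method (ALM) for composite problems converges locally at a Q-linear primal-dual rate, even if the Lagrange multiplier is not unique. We give a short proof of their theorem in its full generality. One inequality for the perturbation function shows that the subproblems are solvable and bounds both the primal and the dual step, uniformly in the penalty parameter. The trapezoidal rule replaces the second-order calculus of ${\cal C}^2$-decomposable functions, and a geometric series gives all the rates. We also show that one hypothesis of the theorem, the semi-stability of the second subderivative, follows from the others.\\[1ex]
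{\bf Keywords.} augmented Lagrangian, nonunique Lagrange multiplier, error bound, perturbation function, Q-linear convergence.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 90C31, 65K05, 49J52, 49J53\par}

\section{Introduction}

The augmented Lagrangian method goes back to Hestenes \cite{Hes} and Powell \cite{Pow}. Its classical local theory for nonconvex problems needs a constraint qualification that makes the multiplier unique. Fern\'andez and Solodov \cite{FS} removed this requirement for nonlinear programs, assuming only the second-order sufficient condition (SOSC). We are concerned with the extension of their result to the problem
\begin{equation}\label{comp}
\mbox{minimize}\;\;\varphi(x)+g(\Phi(x))\quad\mbox{subject to}\;\;x\in\Theta.
\end{equation}
Here $\X$ and $\Y$ are Euclidean spaces, $\varphi:\X\to\R$ and $\Phi:\X\to\Y$ are ${\cal C}^2$, the function $g:\Y\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and convex, and $\Theta\subset\X$ is an affine set. In terms of the {\em perturbation function} $\psi(x,u):=\varphi(x)+g(\Phi(x)+u)$, the augmented Lagrangian is
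\begin{equation}\label{aug}
\L(x,y,\rho):=\min_{u\in\Y}\Big\{\psi(x,u)-\la y,u\ra+\frac\rho2\|u\|^2\Big\},\qquad\rho>0.
\end{equation}
For a tolerance $\epsilon_k\ge0$, a step of the inexact ALM selects $x^{k+1}\in\Theta$ and $y^{k+1}\in\Y$ with
\begin{equation}\label{step}
\begin{gathered}
\dist\big(-\nabla_x\L(x^{k+1},y^k,\rho_k),N_\Theta(x^{k+1})\big)\le\epsilon_k,\\
y^{k+1}=y^k+\rho_k\nabla_y\L(x^{k+1},y^k,\rho_k).
\end{gathered}
\end{equation}

Primal-dual Q-linear convergence with nonunique multipliers was obtained in \cite{HS21} for piecewise linear-quadratic $g$ and in \cite{WD} for semidefinite programs. Other local analyses assume strong variational sufficiency \cite{R23} or conditions that force a locally unique multiplier \cite{DM,KS}. Hang and Sarabi \cite[Theorem~5.6]{HS} proved a theorem that covers both piecewise linear-quadratic and ${\cal C}^2$-decomposable functions $g$. Their proof, the only one we know in this generality, verifies the hypotheses of the abstract iterative scheme of \cite{Fis,IK}. It uses parabolic regularity, second-order chain rules, stability of the multipliers in the decomposition of $g$, and three propositions carried over from earlier papers. The bound on consecutive iterates takes a further argument by contradiction, with cases that depend on the growth of $\rho_k$.

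Our aim is to prove the same theorem without these tools. Two observations make this possible. The first is that quadratic growth should be used {\em before} the variable $u$ in \eqref{aug} is minimized out. Growth consumes only a fixed part of the penalty $\frac\rho2\|u\|^2$, and the remainder bounds the dual step, which is $-\rho u$. The second is that the trapezoidal rule is accurate to second order for a ${\cal C}^2$-decomposable function. This turns the curvature term in the error bound into a difference quotient of $g$, so that no second subderivative has to be computed.

Section~\ref{pre} states the hypotheses and the textbook facts that we use. Section~\ref{seb} proves the error bound, and Section~\ref{sgr} proves the growth inequality. The convergence theorem is Theorem~\ref{main} in Section~\ref{local}. Section~\ref{appe}, which is not needed for that theorem, shows that its semi-stability hypothesis can be deleted.

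\section{Preliminaries}\label{pre}
\subsection{Notation}

We write $\B_\delta(x)$ for a closed ball, and $P_C$, $N_C$, $C^*$ and $\ri C$ for the projection, normal cone, polar cone and relative interior associated with a convex set $C$. With $L(x,y):=\varphi(x)+\la y,\Phi(x)\ra$, the Karush--Kuhn--Tucker (KKT) system of \eqref{comp} and its residual are
\begin{gather}
0\in\nabla_xL(x,y)+N_\Theta(x),\qquad y\in\sub g(\Phi(x)),\label{kkt}\\
r(x,y):=\dist\big(-\nabla_xL(x,y),N_\Theta(x)\big)+\|\Phi(x)-\prox_g(\Phi(x)+y)\|.\nonumber
\end{gather}
Throughout, $(\ox,\oy)$ is a solution to \eqref{kkt}, and
\[
\oz:=\Phi(\ox),\qquad A:=\nabla\Phi(\ox),\qquad H:=\nabla^2_{xx}L(\ox,\oy).
\]
The multiplier mapping is
\[
M(a,b):=\big\{y\in\Y\;\big|\;a\in\nabla_xL(\ox,y)+N_\Theta(\ox),\;y\in\sub g(\oz+b)\big\}.
\]
The set of Lagrange multipliers $\Lambda:=M(0,0)$ is closed and convex and contains $\oy$. Hence $\|P_\Lambda(y)-\oy\|\le\|y-\oy\|$ for all $y$.

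For $v\in\sub g(\oz)$ and $t>0$, the second-order difference quotient
\[
\Delta_t^2g(\oz,v)(\xi):=\frac{g(\oz+t\xi)-g(\oz)-t\la v,\xi\ra}{t^2/2}
\]
is a nonnegative convex function of $\xi$. The subderivative of $g$ at $\oz$ and the second subderivative $q=\d^2g(\oz,\oy)$ are
\[
\d g(\oz)(\xi):=\liminf_{t\searrow0,\ \xi'\to\xi}\frac{g(\oz+t\xi')-g(\oz)}{t},\qquad
q(\xi):=\liminf_{t\searrow0,\ \xi'\to\xi}\Delta_t^2g(\oz,\oy)(\xi').
\]
Thus $q$ is lsc and nonnegative, $q(0)=0$, and $q(s\xi)=s^2q(\xi)$ for $s>0$. The critical cone is $K:=\{\xi\mid\d g(\oz)(\xi)=\la\oy,\xi\ra\}$.

Following \cite[Definition~3.1]{HS}, we write $\eta\in\widehat D(\sub g)(\oz,\oy)(\xi)$ if there are $t_k\searrow0$ and $(\xi^k,\eta^k,v^k)\to(\xi,\eta,\oy)$ such that
\begin{equation}\label{ssgd}
v^k\in\sub g(\oz)\quad\mbox{and}\quad v^k+t_k\eta^k\in\sub g(\oz+t_k\xi^k).
\end{equation}
This is the {\em semi-strict graphical derivative}. Requiring $v^k=\oy$ gives the usual graphical derivative $D(\sub g)(\oz,\oy)$.

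\subsection{Assumptions and Basic Facts}

The hypotheses of \cite[Theorem~5.6]{HS} are the following.
\begin{enumerate}[label=(A\arabic*),itemsep=2pt,topsep=3pt]
\item (SOSC) $\la Hw,w\ra+q(Aw)>0$ for all nonzero $w\in\Theta-\ox$ with $Aw\in K$.
\item (Calmness of $M$) There is $\tau>0$ such that $\dist(y,\Lambda)\le\tau\|(a,b)\|$ whenever $y\in M(a,b)$ and $(a,b,y)$ is close enough to $(0,0,\oy)$.
\item At least one of the following conditions holds.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item (Nondegenerate ${\cal C}^2$-decomposability, see \cite{Sh}) Near $\oz$ one has $g=g(\oz)+\vartheta\circ\Xi$, where $\Xi$ is a ${\cal C}^2$ mapping into a Euclidean space $\Z$ with $\Xi(\oz)=0$, and $\vartheta$ is proper, lsc and sublinear on $\Z$. Moreover, $\nabla\Xi(\oz)^*$ is injective on the subspace $W$ parallel to the affine hull of $C:=\sub\vartheta(0)$.
\item The function $g$ is twice epi-differentiable at $\oz$ for $\oy$, that is, for all $\zeta\in\Y$ and $t_k\searrow0$ there are $\zeta^k\to\zeta$ with $\Delta^2_{t_k}g(\oz,\oy)(\zeta^k)\to q(\zeta)$. Moreover,
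\begin{equation}\label{hatD}
\widehat D(\sub g)(\oz,\oy)(\xi)={\rm cl}\big(D(\sub g)(\oz,\oy)(\xi)-K^*\big)\quad\mbox{for all }\xi\in\Y.
\end{equation}
\end{enumerate}
\item (Semi-stability) If $\xi\in K$, $\xi^k\to\xi$, $t_k\searrow0$, and $v^k\to\oy$ with $v^k\in\sub g(\oz)$, then
\begin{equation}\label{semi}
\liminf_{k\to\infty}\Delta^2_{t_k}g(\oz,v^k)(\xi^k)\ge q(\xi).
\end{equation}
\end{enumerate}

The restrictions to $K$ in (A1) and (A4) can be ignored. Indeed, for $\xi\notin K$ and sequences as in (A4), we have
$\liminf_k\frac{t_k}2\Delta^2_{t_k}g(\oz,v^k)(\xi^k)\ge\d g(\oz)(\xi)-\la\oy,\xi\ra>0$,
so both sides of \eqref{semi} equal $\infty$.

We can also dispose of $\Theta$. After a translation it is a subspace, and for $x\in\Theta$ we have $\dist(-a,N_\Theta(x))=\|P_\Theta a\|$ and $M(a,b)=M(P_\Theta a,b)$. Restricting $\varphi$ and $\Phi$ to $\Theta$ replaces the $x$-gradients by their projections onto $\Theta$. It therefore preserves \eqref{step}, $r$, $\Lambda$ and (A1)--(A4). {\em From now on we take $\Theta=\X$}, except in the statements of Algorithm~\ref{alg} and Theorem~\ref{main}.

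The proof of Theorem~\ref{main} uses three standard first-order facts.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt,topsep=3pt]
\item The mapping $\prox_{g/\rho}=(I+\rho^{-1}\sub g)^{-1}$ is single-valued and nonexpansive on $\Y$. The Moreau envelope $z\mapsto\min_{z'}\{g(z')+\frac\rho2\|z'-z\|^2\}$ is ${\cal C}^1$, with gradient $\rho(z-\prox_{g/\rho}(z))$ \cite[2.26, 12.19]{RW}.
\item If $\vartheta$ is proper, lsc and sublinear and $C=\sub\vartheta(0)$, then $\vartheta(p)=\sup_{\mu\in C}\la\mu,p\ra$, and $\sub\vartheta(p)$ is the set of maximizers \cite[8.24, 8.25]{RW}.
\item Let $\vartheta$ be proper, lsc and convex, let $\Xi$ be ${\cal C}^1$, and let $\Xi(z)\in\dom\vartheta$. If $N_{\dom\vartheta}(\Xi(z))\cap\ker\nabla\Xi(z)^*=\{0\}$, then $\sub(\vartheta\circ\Xi)(z)\subset\nabla\Xi(z)^*\sub\vartheta(\Xi(z))$ \cite[8.12, 10.6]{RW}.
\end{enumerate}
By (F1), $r$ is locally Lipschitz and vanishes exactly at the solutions to \eqref{kkt}. Completing the square in \eqref{aug}, we also see from (F1) that $\L$ is ${\cal C}^1$ in $(x,y)$, that the minimum is attained at a unique $u$, and that $y^+:=y+\rho\nabla_y\L(x,y,\rho)$ satisfies
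\begin{equation}\label{upd}
y^+=y-\rho u\in\sub g(\Phi(x)+u),\qquad\nabla_x\L(x,y,\rho)=\nabla_xL(x,y^+).
\end{equation}
The inclusion says that $\Phi(x)+u=\prox_g(\Phi(x)+u+y^+)$. As $\prox_g$ is nonexpansive, we get $\|\Phi(x)-\prox_g(\Phi(x)+y^+)\|\le2\|u\|$, and hence
\begin{equation}\label{res}
r(x,y^+)\le\|\nabla_x\L(x,y,\rho)\|+\frac2\rho\|y^+-y\|.
\end{equation}

\section{Error Bound for KKT Systems}\label{seb}

Assumption (A3) enters the convergence analysis only through a lower bound on $\la\eta,\xi\ra$ along the graph of $\widehat D(\sub g)(\oz,\oy)$. In the decomposable case, this bound comes from the following trapezoidal rule.

\begin{Lemma}\label{trap}
Assume {\rm(A3)(a)}, and let $(z^k,y^k)\to(\oz,\oy)$ with $y^k\in\sub g(z^k)$. Then there are $\tilde y^k\in\sub g(\oz)$ with $\tilde y^k\to\oy$ and
\[
g(z^k)-g(\oz)=\tfrac12\la y^k+\tilde y^k,z^k-\oz\ra+o(\|z^k-\oz\|^2).
\]
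\end{Lemma}

\begin{proof}
Since $\nabla\Xi(\oz)^*$ is injective on $W$, there is $c>0$ such that
\begin{equation}\label{inj}
\|\nabla\Xi(z)^*\nu\|\ge c\|\nu\|\quad\mbox{for all $\nu\in W$ and all $z$ near $\oz$}.
\end{equation}
By (F2), $\dom\vartheta$ is invariant under translations by $W^\perp$, so its normal vectors lie in $W$. Thus (F3) applies near $\oz$. For large $k$, it gives $\mu^k\in C$ with
\[
y^k=\nabla\Xi(z^k)^*\mu^k\quad\mbox{and}\quad g(z^k)-g(\oz)=\la\mu^k,\Xi(z^k)\ra.
\]
Applying \eqref{inj} to $\mu^k-\mu$, for a fixed $\mu\in C$, shows that $\{\mu^k\}$ is bounded. Hence $\tilde y^k:=\nabla\Xi(\oz)^*\mu^k\to\oy$. The smooth function $g(\oz)+\la\mu^k,\Xi(\cdot)\ra$ lies below the convex function $g$ near $\oz$ and touches it at $\oz$, so its gradient $\tilde y^k$ belongs to $\sub g(\oz)$. Finally, take the inner product of $\mu^k$ with the Taylor expansion
\[
\Xi(z^k)=\tfrac12\big(\nabla\Xi(z^k)+\nabla\Xi(\oz)\big)(z^k-\oz)+o(\|z^k-\oz\|^2).\qedhere
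\]
\end{proof}

\begin{Proposition}\label{curv}
Assume either {\rm(A3)(a)} and {\rm(A4)}, or {\rm(A3)(b)}. Then
\[
\la\eta,\xi\ra\ge q(\xi)\quad\mbox{whenever}\quad\eta\in\widehat D(\sub g)(\oz,\oy)(\xi).
\]
\end{Proposition}

\begin{proof}
In case (a), take sequences as in \eqref{ssgd} and apply Lemma~\ref{trap} to $z^k=\oz+t_k\xi^k$ and $y^k=v^k+t_k\eta^k$. Its conclusion can be written as
\[
\Delta^2_{t_k}g\big(\oz,\tfrac12(v^k+\tilde y^k)\big)(\xi^k)=\la\eta^k,\xi^k\ra+o(1).
\]
The midpoints $\frac12(v^k+\tilde y^k)$ lie in $\sub g(\oz)$ and tend to $\oy$, so \eqref{semi} gives the claim.

In case (b), suppose first that $\eta\in D(\sub g)(\oz,\oy)(\xi)$, and take sequences as in \eqref{ssgd} with $v^k=\oy$. Then $2\eta^k$ is a subgradient of $q_k:=\Delta^2_{t_k}g(\oz,\oy)$ at $\xi^k$. Given $s\in[0,1)$, choose $\zeta^k\to s\xi$ with $q_k(\zeta^k)\to q(s\xi)$. Passing to the limit in $q_k(\xi^k)\le q_k(\zeta^k)+2\la\eta^k,\xi^k-\zeta^k\ra$ yields
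\[
q(\xi)\le q(s\xi)+2(1-s)\la\eta,\xi\ra.
\]
The choice $s=0$ shows that $q(\xi)<\infty$, so $\xi\in K$. By homogeneity, $(1+s)q(\xi)\le2\la\eta,\xi\ra$, and letting $s\nearrow1$ gives $q(\xi)\le\la\eta,\xi\ra$. Because $\xi\in K$, this inequality persists when we subtract an element of $K^*$ from $\eta$ and take limits. Now apply \eqref{hatD}.
\end{proof}

\begin{Theorem}\label{error}
Under {\rm(A1)--(A4)}, there are $\kappa,\gamma>0$ such that
\begin{equation}\label{eb}
\|x-\ox\|+\dist(y,\Lambda)\le\kappa\,r(x,y)\quad\mbox{for all }(x,y)\in\B_\gamma(\ox,\oy).
\end{equation}
\end{Theorem}

\begin{proof}
For $(x,y)$ near $(\ox,\oy)$, put $u:=\prox_g(\Phi(x)+y)-\Phi(x)$. Then
\begin{equation}\label{minty}
\|u\|\le r(x,y)\quad\mbox{and}\quad y-u\in\sub g(\Phi(x)+u).
\end{equation}
So $y-u\in M(a,b)$, where both $a:=\nabla_xL(\ox,y-u)$ and $b:=\Phi(x)+u-\oz$ are $O(\|x-\ox\|+r(x,y))$. By (A2),
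\begin{equation}\label{dual}
\dist(y,\Lambda)=O\big(\|x-\ox\|+r(x,y)\big).
\end{equation}
It remains to show that $\|x-\ox\|=O(r(x,y))$. If this fails, there are $(x^k,y^k)\to(\ox,\oy)$ with $t_k:=\|x^k-\ox\|>0$ and $r(x^k,y^k)=o(t_k)$. Let $v^k:=P_\Lambda(y^k)$, so that $v^k\to\oy$. By \eqref{dual}, we may pass to a subsequence along which
\[
(x^k-\ox)/t_k\to w\ne0\quad\mbox{and}\quad(y^k-v^k)/t_k\to\eta.
\]
The vectors $u^k$ from \eqref{minty} are $o(t_k)$, so the inclusion there shows that $\eta\in\widehat D(\sub g)(\oz,\oy)(Aw)$. Since $\nabla_xL(\ox,v^k)=0$, we also have
\[
o(t_k)=\nabla_xL(x^k,y^k)=\nabla_xL(x^k,y^k)-\nabla_xL(\ox,y^k)+A^*(y^k-v^k),
\]
and so $Hw+A^*\eta=0$. Proposition~\ref{curv} now gives $0=\la Hw,w\ra+\la\eta,Aw\ra\ge\la Hw,w\ra+q(Aw)$, contrary to (A1).
\end{proof}

The bound \eqref{eb} is that of \cite[Theorem~3.9]{HS}, and the normalization argument above follows that proof; see \cite{MS} for the earlier cone-reducible case. Case (b) of Proposition~\ref{curv} also follows \cite{HS}, except that we prove directly the needed half of the identity taken there from \cite[Theorem~13.40]{RW} and \cite[Lemma~3.6]{CHNT}. The main difference is in case (a), where Lemma~\ref{trap} takes the place of the multiplier stability and parabolic calculus of \cite[Section~6]{HS}.

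\section{Uniform Growth of the Perturbation Function}\label{sgr}

We next turn the SOSC into a lower estimate for $\psi$ that holds for all perturbations $u$ and all multipliers near $\oy$.

\begin{Proposition}\label{growth}
Under {\rm(A1)} and {\rm(A4)}, there is $m>0$ such that
\begin{equation}\label{gr}
\psi(x,u)-\psi(\ox,0)-\la v,u\ra+m\|u\|^2\ge\frac1m\|x-\ox\|^2
\end{equation}
for all $x\in\B_{1/m}(\ox)$, $v\in\Lambda\cap\B_{1/m}(\oy)$ and $u\in\Y$.
\end{Proposition}

\begin{proof}
Otherwise, for each integer $m=k\ge1$, some such triple $(x^k,v^k,u^k)$ violates \eqref{gr}. With $t_k:=\|x^k-\ox\|$ and $z^k:=\Phi(x^k)+u^k$, the violation reads
\begin{equation}\label{viol}
\big[L(x^k,v^k)-L(\ox,v^k)\big]+\big[g(z^k)-g(\oz)-\la v^k,z^k-\oz\ra\big]+k\|u^k\|^2<t_k^2/k.
\end{equation}
The second bracket is nonnegative. Hence $t_k>0$, and we may assume that $(x^k-\ox)/t_k\to w\ne0$. Since $\nabla_xL(\ox,v^k)=0$, the first bracket equals $\frac12t_k^2\la Hw,w\ra+o(t_k^2)$. Therefore $k\|u^k\|^2=O(t_k^2)$, so $u^k=o(t_k)$ and $\xi^k:=(z^k-\oz)/t_k\to Aw$. Dividing \eqref{viol} by $t_k^2/2$ gives
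\[
\la Hw,w\ra+\Delta^2_{t_k}g(\oz,v^k)(\xi^k)\le o(1).
\]
By \eqref{semi}, $\la Hw,w\ra+q(Aw)\le0$, contrary to \mbox{(A1)}.
\end{proof}

Minimizing over $u$ turns \eqref{gr} into the uniform quadratic growth of $\L$ in \cite[Theorem~4.7]{HS}. The compactness argument is the one used there, where it is credited to \cite{SS}. Working with $\psi$ spares us the difference quotients of $\L$. The link between augmented Lagrangians and quadratic minorants of perturbed optimal values is due to Rockafellar \cite{R74}.

\section{Local Convergence Analysis of ALM}\label{local}

The method under study is \cite[Algorithm~5.1]{HS}, stated here without a stopping test.

\begin{Algorithm}[ALM]\label{alg}
Fix $\hat c,\bar\rho>0$, penalty parameters $\rho_k\ge\bar\rho$, and a tolerance function $\epsilon:\R_+\to\R_+$ with $\epsilon(t)=o(t)$ as $t\searrow0$. Start from $(x^0,y^0)\in\Theta\times\Y$. For $k=0,1,\ldots$, put $r_k:=r(x^k,y^k)$ and $\epsilon_k:=\epsilon(r_k)$, and choose any $(x^{k+1},y^{k+1})$ that satisfies \eqref{step} and
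\begin{equation}\label{loc}
\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|\le\hat c\,r_k.
\end{equation}
\end{Algorithm}

The requirement $x^0\in\Theta$ is implicit in \cite{HS}: without it, $r_0=\infty$ and the first tolerance is undefined. We first show that the next iterate exists near $(\ox,\oy)$, with $\hat c$ independent of the penalty parameter.

\begin{Proposition}\label{solv}
Assume {\rm(A1)--(A4)}. Take $\kappa,\gamma$ from Theorem~{\rm\ref{error}} and $m$ from Proposition~{\rm\ref{growth}}, and put $\delta:=\min\{\gamma,1/m\}$. For every $(x,y)\in\B_\delta(\ox,\oy)$ and $\rho\ge4m$, there is $x^+$ such that, with $y^+:=y+\rho\nabla_y\L(x^+,y,\rho)$,
\[
\nabla_x\L(x^+,y,\rho)=0\quad\mbox{and}\quad\|x^+-x\|+\|y^+-y\|\le5\kappa\,r(x,y).
\]
\end{Proposition}

\begin{proof}
Let $v:=P_\Lambda(y)\in\B_{1/m}(\oy)$ and $d:=\|y-v\|\le1/m$. Let $x^+$ minimize $\L(\cdot,y,\rho)$ over $\B_{1/m}(\ox)$, and let $u$ attain the minimum in \eqref{aug} at $x^+$. Then
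\[
\psi(x^+,u)-\la y,u\ra+\frac\rho2\|u\|^2=\L(x^+,y,\rho)\le\L(\ox,y,\rho)\le\psi(\ox,0).
\]
Combining this with \eqref{gr} and using $\rho/2-m\ge\rho/4$, we obtain
\begin{equation}\label{key}
\frac1m\|x^+-\ox\|^2+\frac\rho4\|u\|^2\le\la y-v,u\ra\le d\|u\|.
\end{equation}
By \eqref{upd} and \eqref{key},
\[
\|y^+-y\|=\rho\|u\|\le4d\quad\mbox{and}\quad
\|x^+-\ox\|^2\le m\Big(d\|u\|-\frac\rho4\|u\|^2\Big)\le\frac{md^2}\rho\le\frac{d^2}4.
\]
So $x^+$ is interior to $\B_{1/m}(\ox)$, and hence $\nabla_x\L(x^+,y,\rho)=0$. Finally, $\|x^+-x\|+\|y^+-y\|\le\|x-\ox\|+5d\le5\kappa\,r(x,y)$ by \eqref{eb}.
\end{proof}

The proof of \cite[Proposition~5.4]{HS} contains an estimate like \eqref{key}, but without the term $\frac\rho4\|u\|^2$. Keeping this term makes the rest of that proof unnecessary, and it also gives the solvability that is supplied there by \cite[Proposition~5.3]{HS}. We can now prove \cite[Theorem~5.6]{HS}.

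\begin{Theorem}\label{main}
Let $\Theta$ be affine, and let $(\ox,\oy)$ be a solution to \eqref{kkt} that satisfies {\rm(A1)--(A4)}. Then there are $\hat c,\bar\rho>0$ and, for each tolerance function $\epsilon$, a number $\varepsilon_0>0$ such that the following holds for all $(x^0,y^0)\in(\Theta\times\Y)\cap\B_{\varepsilon_0}(\ox,\oy)$ and all sequences $\rho_k\ge\bar\rho$.
\begin{enumerate}[label={\rm(\alph*)},noitemsep,topsep=2pt]
\item Every finite run of Algorithm~{\rm\ref{alg}} can be continued. In particular, the algorithm generates an infinite sequence $p^k=(x^k,y^k)$.
\item Every such sequence converges to a point $\hat p=(\ox,\hat y)$ of $S:=\{\ox\}\times\Lambda$.
\item Both $\|p^k-\hat p\|$ and $\dist(p^k,S)$ tend to zero Q-linearly, and Q-superlinearly if $\rho_k\to\infty$.
\end{enumerate}
\end{Theorem}

\begin{proof}
As explained in Section~\ref{pre}, we may take $\Theta=\X$. Let $\kappa,m,\delta$ be as in Proposition~\ref{solv}, and let $\lambda>0$ be a Lipschitz constant of $r$ on $U:=\B_\delta(\ox,\oy)$. Since $r$ vanishes on $S$ and $P_S$ maps $U$ into $U$,
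\begin{equation}\label{lip}
r(p)\le\lambda\,\dist(p,S)\quad\mbox{for all }p\in U.
\end{equation}
Set
\[
\hat c:=5\kappa,\qquad\theta:=\min\Big\{\frac12,\frac1{4\hat c\lambda}\Big\},\qquad\bar\rho:=\max\Big\{4m,\frac{4\hat c}\theta\Big\}.
\]
Choose $\varepsilon_0>0$ so that $(1+2\hat c\lambda)\varepsilon_0\le\delta$ and $\epsilon(t)\le\theta t/2$ for $0<t\le\lambda\varepsilon_0$.

Consider any run, finite or infinite. By \eqref{res}, \eqref{step} and \eqref{loc},
\[
r_{k+1}\le\theta_kr_k,\quad\mbox{where}\quad\theta_k:=\frac{\epsilon(r_k)}{r_k}+\frac{2\hat c}{\rho_k}.
\]
(If $r_k=0$, then \eqref{loc} forces $p^{k+1}=p^k$, and we put $\theta_k:=0$.) Since $r_0\le\lambda\varepsilon_0$, induction gives $r_k\le\lambda\varepsilon_0$ and $\theta_k\le\theta\le1/2$. Summing \eqref{loc}, we get
\begin{equation}\label{tail}
\|p^j-p^k\|\le2\hat c\,r_k\quad\mbox{for all }j\ge k.
\end{equation}
Taking $k=0$ shows that the run stays in $U$. By Proposition~\ref{solv} it can be continued, which proves (a).

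For an infinite run, $r_k\to0$, so \eqref{tail} shows that $p^k$ converges to some $\hat p\in U$ with $r(\hat p)=0$. By \eqref{eb}, $\hat p\in S$, which proves (b). Letting $j\to\infty$ in \eqref{tail} and using \eqref{lip}, we obtain
\[
\dist(p^{k+1},S)\le\|p^{k+1}-\hat p\|\le2\hat c\,r_{k+1}\le2\hat c\lambda\theta_k\,\dist(p^k,S)\le2\hat c\lambda\theta_k\,\|p^k-\hat p\|.
\]
Here $2\hat c\lambda\theta_k\le1/2$, and $\theta_k\to0$ if $\rho_k\to\infty$. This proves (c).
\end{proof}

We claim no novelty for this last argument. Summing geometrically decreasing steps is the mechanism behind the frameworks of \cite{Fis,IK}, and residual estimates such as \eqref{res} are customary in the analysis of the ALM; compare \cite{FS,HS21,KS}.

\section{Appendix}\label{appe}

The proof of Theorem~\ref{main} is complete at this point. We add that its hypothesis (A4) is redundant. Under (A3)(a), this was shown in \cite[Example~4.4]{HS} by second-order calculus, and we give a direct argument. Under (A3)(b), it appears to be new. For that case we need two further facts \cite[7.6, 7.17, 12.35]{RW}. First, any sequence of nonnegative lsc convex functions $f_k$ on $\Y$ with $f_k(0)=0$ has a subsequence that epi-converges to a function $f$ of the same kind. Second, along this subsequence every point of the graph of $\sub f$ is a limit of points of the graphs of $\sub f_k$ (Attouch's theorem).

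\begin{Proposition}
Assumption {\rm(A3)} implies {\rm(A4)}. Hence Theorem~{\rm\ref{main}} holds under {\rm(A1)--(A3)}.
\end{Proposition}

\begin{proof}
Take $\xi\in K$ and sequences as in (A4). Passing to a subsequence, we may assume that the lower limit in \eqref{semi} is a limit, which we call $\alpha$, and that $\alpha<\infty$. We must show that $q(\xi)\le\alpha$.

Assume (A3)(a), and put $B:=\nabla\Xi(\oz)$. As in the proof of Lemma~\ref{trap}, $v^k=B^*\mu^k$ and $\oy=B^*\bar\mu$ for some $\mu^k,\bar\mu\in C$. By \eqref{inj}, $\mu^k\to\bar\mu$. By (F2),
\begin{equation}\label{minor}
g(z)-g(\oz)\ge\la\mu,\Xi(z)\ra\quad\mbox{for all $\mu\in C$ and all $z$ near $\oz$}.
\end{equation}
Taking $\mu=\mu^k$ gives $\alpha\ge\beta:=\la\bar\mu,\nabla^2\Xi(\oz)(\xi,\xi)\ra$. Inequality \eqref{minor} also gives $\la\mu,B\xi\ra\le\d g(\oz)(\xi)=\la\bar\mu,B\xi\ra$ for all $\mu\in C$. Since $B^*$ is injective on $W$, the operator $P_WB$ maps $\Y$ onto $W$. The implicit function theorem thus provides $\xi_t\to\xi$, as $t\searrow0$, with $P_W\Xi(\oz+t\xi_t)=tP_WB\xi$. Then
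\[
\la\mu-\bar\mu,\Xi(\oz+t\xi_t)\ra=t\la\mu-\bar\mu,B\xi\ra\le0\quad\mbox{for all }\mu\in C.
\]
So \eqref{minor} is an equality for $\mu=\bar\mu$ and $z=\oz+t\xi_t$. Consequently $\Delta^2_tg(\oz,\oy)(\xi_t)\to\beta$, and $q(\xi)\le\beta\le\alpha$.

Assume now (A3)(b). We may suppose that $f_k:=\frac12\Delta^2_{t_k}g(\oz,v^k)$ epi-converges to $f$, so that $2f(\xi)\le\alpha$. Since $\sub f_k(\zeta)=(\sub g(\oz+t_k\zeta)-v^k)/t_k$, Attouch's theorem gives $\sub f(\zeta)\subset\widehat D(\sub g)(\oz,\oy)(\zeta)$ for all $\zeta$. Let $\zeta\in\ri\dom f$. For $s\in(0,1]$ we have $s\zeta\in\ri\dom f$, so there is $\eta_s\in\sub f(s\zeta)$. Case (b) of Proposition~\ref{curv}, which does not use (A4), yields $\la\eta_s,\zeta\ra\ge s\,q(\zeta)$. The left-hand side is a subgradient of the continuous convex function $s\mapsto f(s\zeta)$ on $[0,1]$. Integrating, we get $q\le2f$ on $\ri\dom f$. This set contains $(1-s)\xi+s\zeta$ for $s\in(0,1]$, so
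\[
q\big((1-s)\xi+s\zeta\big)\le2(1-s)f(\xi)+2sf(\zeta).
\]
Since $q$ is lsc, letting $s\searrow0$ gives $q(\xi)\le2f(\xi)\le\alpha$.
\end{proof}

\end{document}
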